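\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}

\title{The Closest Invariant Probability:\\ Gibbs Measures and Entropy in Ergodic Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be multiplication by an integer $d\geq 2$ on the circle, and let $\mu$ be a probability. Following a question of Lopes and Mengue, we look for the $T$-invariant probability $\nu$ which is closest to $\mu$ in the $2$-Wasserstein metric.

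We show that if $\mu$ has a positive H\"older density, then $\nu$ is a Gibbs measure, although the problem contains no entropy term. Every Gibbs measure of a H\"older potential arises in this way. More precisely, an explicit bijection between these densities and the H\"older potentials $B<\log d$ of zero pressure turns the Wasserstein projection into the map which sends $B$ to its equilibrium state.

On the $n$-torus we prove the sharp inequality $d\,e^{h(\nu)/n}\geq 1+(d^2-1)e^{-H(\mu)/n}$ between the Kolmogorov--Sinai entropy of $\nu$ and the relative entropy of $\mu$. We also show that $h(\nu)>0$ for every positive density, and that this persists under $C^2$ perturbations of the map and of the cost. Thus the generic periodicity of minimizers known in Ergodic Optimization fails on $C^2$-open sets of transport problems.
\end{abstract}

\section{Introduction}

Throughout, $\T^n=\R^n/\Z^n$ is the flat torus, $\T=\T^1$, and $m$ is the Lebesgue probability. For an integer $d\geq2$, the map $T_d:\T^n\to\T^n$ is multiplication by $d$. If $T$ is a continuous map of $\T^n$, then $\M(T)$ is the set of its invariant Borel probabilities, and $h(\nu)$ is the Kolmogorov--Sinai entropy of $\nu\in\M(T)$. A coboundary is a function $u\circ T-u$ with $u$ continuous. H\"older always means H\"older for some positive exponent.

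Fix a continuous cost $c:\T^n\times\T^n\to\R$ and a probability $\mu$. In classical transport \cite{Vi} both marginals of a plan are prescribed. In Ergodic Transport, introduced by Lopes and Mengue \cite{LM}, one minimizes $\int c\,d\pi$ over the set $\Pi(\mu,T)$ of probabilities whose $x$-marginal is $\mu$ and whose $y$-marginal is any element of $\M(T)$. Minimizers exist by compactness and are called optimal plans. For the quadratic cost
\[
c_0(x,y)=\tfrac12\,\mathrm{dist}(x,y)^2,
\]
the $y$-marginal $\nu$ of an optimal plan minimizes the Wasserstein distance $W_2(\mu,\cdot)$ on $\M(T)$. If $\mu\ll m$ it is unique (section \ref{sec:dual}), and we call it the \textbf{closest invariant probability} to $\mu$.

The problem that motivates \cite{LM} is to characterize this probability. It is posed there for the shift. We study it for $T_d$, the geometric model of the shift. Composing $c_0$ with the expansion in base $d$ makes this a particular case of the problem in Theorem 1 of \cite{LM}. Our arguments use the Euclidean distance, and they do not cover the usual ultrametric on sequences.

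Duality, generic uniqueness and approximation by periodic orbits were established in \cite{LM}. The closest invariant probability reappears in \cite{So} and \cite{Go}, and general results of the same kind for optimization under linear constraints are in \cite{GM}. The first order behavior of expanding maps on Wasserstein space, near the absolutely continuous invariant probability, is described in \cite{Kl}, \cite{FGR}. As far as we know, the minimizer itself has not been identified, and its entropy has not been estimated.

There is a reason to expect it to be very simple. When $\mu$ is a Dirac mass, Ergodic Transport reduces to Ergodic Optimization. There a generic minimizer has zero entropy \cite{Mo} and is in fact periodic, both for Lipschitz functions \cite{Co} and, on the circle, for smooth ones \cite{GSZ}. Gibbs measures have entered Ergodic Transport through an entropy term added to the cost, and optimal plans are then recovered at temperature zero \cite{LMMS}. We will see that for a spread out $\mu$ the minimizer is a Gibbs measure without any such term.

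Let $T=T_d$ act on $\T$, and let $B:\T\to\R$ be H\"older. The Ruelle operator is $\mathcal L_Bu(y)=\sum_{Tw=y}e^{B(w)}u(w)$. By the Ruelle--Perron--Frobenius theorem \cite{PP}, \cite{VO}, its dual has exactly one eigenprobability $\kappa_B$, and the eigenvalue is $e^{P(B)}$, where $P(B)$ is the pressure. The equilibrium state $\nu_B$ is ergodic and has a positive H\"older density with respect to $\kappa_B$. The probabilities $\nu_B$ are what we call \textbf{Gibbs measures}. Put
\[
\mathcal B=\{B \text{ H\"older}:\ P(B)=0,\ \max B<\log d\},
\qquad
\xi_B=\frac{d\,e^{-B}-1}{d^2-1}\,\kappa_B .
\]
For $B\in\mathcal B$ the measure $\xi_B$ is a probability with full support and no atoms. Let $S_B$ be the homeomorphism of $\T$ with a lift satisfying
\[
S_B(z)-S_B(y)=\xi_B([y,z])\quad (y\leq z<y+1),\qquad \int_0^1(S_B(y)-y)\,dy=0,
\]
and let $\mu_B=(S_B)_\#\nu_B$ be the image of $\nu_B$ under $S_B$. Our main result, proved in section \ref{sec:circle}, is the following.

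\begin{theorem}[\textbf{Gibbs measures as Wasserstein projections}]\label{gibbs}
Let $T=T_d$ act on the circle.

I) The map $B\mapsto\mu_B$ is a bijection from $\mathcal B$ onto the set of probabilities with a positive H\"older density.

II) The closest invariant probability to $\mu_B$ is $\nu_B$, and the optimal plan is $(S_B,\id)_\#\nu_B$.

III) The closest invariant probabilities to positive H\"older densities are exactly the Gibbs measures. Moreover, $\mu_B$ and $\mu_{B'}$ have the same closest invariant probability if and only if $B-B'$ is a coboundary.
\end{theorem}

In section \ref{sec:generic} we show that this Gibbs measure is singular for an open and dense set of smooth positive densities.

The second result holds in every dimension and needs no regularity. For $\mu=\rho\,m$ let $H(\mu)=\int\rho\log\rho\,dm\in[0,+\infty]$.

\begin{theorem}[\textbf{Entropy inequality}]\label{entropy}
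Let $T=T_d$ act on $\T^n$, let $\mu=\rho\,m$ be a probability, and let $\nu$ be the closest invariant probability to $\mu$.

I) We have
\begin{equation}\label{epi}
d\,e^{h(\nu)/n}\ \geq\ 1+(d^2-1)\,e^{-H(\mu)/n}.
\end{equation}
In particular, $h(\nu)\geq n\log d-(1-d^{-2})H(\mu)$.

II) If $m\{\rho>0\}>(d^n-1)/(d^2-1)^n$, then $h(\nu)>0$. This holds whenever $\rho>0$ almost everywhere.

III) For each $k=1,\dots,d$ there is a $\mu$ for which $h(\nu)=n\log k$ and \eqref{epi} is an equality. For $n=1$ the threshold $1/(d+1)$ in II) is optimal.
\end{theorem}

Even for $\rho$ close to $1$, no bound of this kind follows from the fact that $\nu$ is close to $m$, since periodic probabilities are dense in $\M(T)$.

\begin{example}\label{interval}
Take $n=1$ and $d=2$, and let $\mu$ be uniform on $[-1/6,1/6]$. Its closest invariant probability is $\delta_0$ (section \ref{sec:sharp}). For every $0<\varepsilon<1$, however, the closest invariant probability to $(1-\varepsilon)\mu+\varepsilon m$ has positive entropy, full support and no atoms (Theorem \ref{entropy} and Remark \ref{rough}).
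\end{example}

The entropy bound extends to nonlinear maps and to other costs. Let $T$ be a $C^2$ local diffeomorphism of $\T^n$, let $\tilde T$ be a lift to $\R^n$, and write $\tau=(\tau_1,\dots,\tau_n)=\tilde T^{-1}$. Using operator norms, put
\[
J=|\det DT|,\qquad
t(T)=\sup_{y\in\R^n}\Big(\|D\tau(y)\|^2+\frac12\sum_{i=1}^n\|D^2\tau_i(y)\|\Big).
\]
The number $t(T)$ depends continuously on $T$ in the $C^2$ topology. If $t(T)<1$, then $T$ is expanding.

We identify functions on $\T^n$ with periodic functions on $\R^n$. A function $u$ on $\R^n$ is $\Lambda$-semiconcave if $\frac\Lambda2|y|^2-u(y)$ is convex.

\begin{definition}
Let $\Lambda,\gamma>0$. A continuous cost $c$ is \textbf{$(\Lambda,\gamma)$-twisted} if all the functions $c(x,\cdot)$ are $\Lambda$-semiconcave and the following holds. For every $y$ and every compact $C\subset\T^n$, the supergradients at $y$ of the functions $c(x,\cdot)$, $x\in C$, form a set of Lebesgue measure at least $\gamma^n\,m(C)$.
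\end{definition}

\begin{theorem}[\textbf{Entropy inequality for twisted costs}]\label{general}
Suppose that $t=t(T)<1$ and that $c$ is $(\Lambda,\gamma)$-twisted, and put $a=\Lambda t/(1-t)$. Let $\mu=\rho\,m$, and let $\nu$ be the $y$-marginal of any optimal plan in $\Pi(\mu,T)$.

I) We have
\[
\exp\Big(\frac1n\Big[h(\nu)+\int\log J\,d\nu\Big]\Big)\ \geq\ 1+\frac{\gamma}{a}\,e^{-H(\mu)/n}.
\]

II) If $m\{\rho>0\}>(\max J-1)(a/\gamma)^n$, then $h(\nu)>0$.
\end{theorem}

Here are three situations covered by this theorem.

\medskip

1) \emph{The quadratic cost.} If $\tilde x$ is the lift of $x$ in $y+[-\frac12,\frac12)^n$, then $y-\tilde x$ is a supergradient of $c_0(x,\cdot)$ at $y$. So $c_0$ is $(1,1)$-twisted. For $T=T_d$ we have $t=d^{-2}$, $a=1/(d^2-1)$ and $J=d^n$. This gives I) and II) of Theorem \ref{entropy}. The second bound in I) follows from the convexity of the exponential, and the threshold in II) is less than $1$ because $d<d^2-1$.

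\medskip

2) \emph{Perturbations.} Let $c=c_0+b$, where $b\in C^2(\T^n\times\T^n)$ and $\|D^2b\|\leq\varepsilon<1$. Now $y-\tilde x+\nabla_yb(\tilde x,y)$ is a supergradient. As a function of $\tilde x$ it multiplies distances by at least $1-\varepsilon$, so $c$ is $(1+\varepsilon,1-\varepsilon)$-twisted. Hence the threshold in II) stays below $1$ on a $C^2$ neighborhood of $(T,b)=(T_d,0)$. \emph{For every pair in this neighborhood and every almost everywhere positive density, the invariant marginal of every optimal plan has positive entropy.} In particular, it is never a combination of periodic probabilities.

\medskip

3) \emph{Maps far from linear.} Let $\Phi$ be any $C^2$ diffeomorphism of $\T^n$ and $T=T_d\circ\Phi$. Then $t(T)=d^{-2}t(\Phi)$ and $\max J=O(d^n)$, so the threshold in II) is $O(d^{-n})$. For any twisted cost and any $\mu\ll m$, we get $h(\nu)>0$ once $d$ is large.

\medskip

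The Gibbs property is less stable than positivity of the entropy. In section \ref{sec:sharp} we give arbitrarily small perturbations of $c_0$ for which $\nu$ has positive entropy and nowhere dense support. For $n\geq2$ and the cost $c_0$, we do not know whether a smooth positive density always leads to a fully supported $\nu$.

Both proofs start from the duality of \cite{LM} and from a subaction \cite{Bo}, \cite{CLT}, which can be taken semiconcave as in weak KAM theory \cite{GT}. On the circle, a convexity argument shows that the dual potential is a coboundary. We differentiate this identity twice and solve for the Jacobian of $\nu$. In higher dimension we replace second derivatives by Monge--Amp\`ere measures and obtain an inequality for the Jacobian. This uses a real version of Dinew's inequality for mixed Monge--Amp\`ere measures \cite{Di}. The passage from determinants to entropies is in the spirit of displacement convexity \cite{Mc1} and of transport proofs of the entropy power inequality \cite{Ri}.

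\section{Duality for semiconcave costs}\label{sec:dual}

For $a>0$ let $\Sc_a$ be the set of periodic $a$-semiconcave functions, and let $\Sc_a^0=\{u\in\Sc_a:u(0)=0\}$. A real valued infimum of $a$-semiconcave functions is $a$-semiconcave. If $u\in\Sc_a$ is differentiable at $y$, then $0=u(y\pm e_i)-u(y)\leq\pm D_iu(y)+a/2$. Thus
\begin{equation}\label{grad}
|D_iu|\leq a/2,\qquad i=1,\dots,n,
\end{equation}
and the convex set $\Sc^0_a$ is compact in the uniform norm.

For an $a$-semiconcave function $u$ on $\R^n$, let $\partial_au(y)$ be the subdifferential at $y$ of the convex function $\frac a2|\cdot|^2-u$. It consists of the points $ay-p$, where $p$ is a supergradient of $u$ at $y$. The associated Monge--Amp\`ere measure is
\[
M_a[u](E)=\mathrm{Leb}\Big(\bigcup_{y\in E}\partial_au(y)\Big).
\]
We use the following standard properties; see Chapter 1 of \cite{Gu}.

\medskip

(M1) $M_a[u]$ is a Radon measure. It equals $\det(aI-D^2u)\,dy$ if $u$ is $C^2$. If $a$-semiconcave functions $u_j$ converge to $u$ locally uniformly, then $M_a[u_j]\to M_a[u]$ weakly.

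(M2) If $u\leq v$ are $a$-semiconcave and $u(y)=v(y)$, then $\partial_av(y)\subset\partial_au(y)$. Hence $M_a[u]\geq M_a[v]$ on the set $\{u=v\}$.

(M3) If $u\in\Sc_a$, then $\partial_au(y+k)=\partial_au(y)+ak$ for $k\in\Z^n$, and almost every point of $\R^n$ lies in exactly one of the sets $\partial_au(y)$. Hence $M_a[u]$ descends to a measure of mass $a^n$ on $\T^n$.

\medskip

The next lemma is the form of the duality theorem of \cite{LM} that we need.

\begin{lemma}\label{dual}
Let $T$ and $c$ be continuous, with $c(x,\cdot)\in\Sc_\Lambda$ for all $x$, and let $\mu$ be a probability. There are a continuous $\varphi$ and $A\in\Sc_\Lambda$ such that
\[
A(y)=\min_x\,[c(x,y)-\varphi(x)],\qquad \varphi(x)=\min_y\,[c(x,y)-A(y)],
\]
and $\min_{\eta\in\M(T)}\int A\,d\eta=0$, with the following property. Every optimal plan is supported in
\[
\Gamma=\{(x,y):\varphi(x)+A(y)=c(x,y)\},
\]
and its $y$-marginal $\nu$ satisfies $\int A\,d\nu=0$.
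\end{lemma}

We call such an $A$ a \textbf{dual potential}.

\begin{proof}
For $u\in\Sc_\Lambda^0$ put $u^c(x)=\min_y[c(x,y)-u(y)]$. The function
\[
F(u,\eta)=\int u^c\,d\mu+\int u\,d\eta
\]
is continuous on $\Sc^0_\Lambda\times\M(T)$, concave in $u$ and affine in $\eta$. All $c$-concave functions of $y$ lie in $\Sc_\Lambda$. So by Kantorovich duality \cite{Vi}, $\max_uF(u,\eta)$ is the optimal cost between $\mu$ and $\eta$. By the minimax theorem \cite{Si} there is $u$ such that $F(u,\eta)\geq\min_{\Pi(\mu,T)}\int c\,d\pi$ for all $\eta\in\M(T)$.

Let $\varphi=u^c$ and $A=\min_x[c(x,\cdot)-\varphi(x)]$. Then $A\geq u$ and $\varphi\leq A^c\leq u^c=\varphi$. If $\pi$ is optimal, with $y$-marginal $\nu$, then for all $\eta\in\M(T)$,
\[
\int\varphi\,d\mu+\int A\,d\eta\ \geq\ \int c\,d\pi\ \geq\ \int\varphi\,d\mu+\int A\,d\nu .
\]
So $\nu$ minimizes the integral of $A$. Taking $\eta=\nu$ shows that $\pi(\Gamma)=1$. Finally, add opposite constants to $A$ and $\varphi$ to make the minimum zero.
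\end{proof}

For the quadratic cost the set $\Gamma$ has a familiar description. Let $A\in\Sc_1$, let $U=\frac12|\cdot|^2-A$, and let $U^*$ be the Legendre transform of $U$. Then $\varphi(x)=\min_y[c_0(x,y)-A(y)]$ equals $\frac12|x|^2-U^*(x)$, and
\begin{equation}\label{contact}
\varphi(x)+A(y)=c_0(x,y)\iff \tilde x\in\partial U(\tilde y)\ \text{ for some lifts }\tilde x,\tilde y .
\end{equation}
The gradient $\nabla U^*$ is defined almost everywhere and induces a map $G_A$ of $\T^n$. For $m$-almost every $x$, the only $y$ satisfying \eqref{contact} is $G_A(x)$. Also
\begin{equation}\label{push}
(G_A)_\#m=M_1[A].
\end{equation}
In particular, if $\mu\ll m$ and $A$ is a dual potential, then $(\id,G_A)_\#\mu$ is the only optimal plan.

We now bring in the dynamics. In the next two lemmas $T$ is a $C^2$ local diffeomorphism with $t=t(T)<1$.

\begin{lemma}\label{change}
If $u\in\Sc_a$, then $u\circ\tau$ is $ta$-semiconcave on $\R^n$, and for every Borel set $E\subset\R^n$,
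\[
M_{ta}[u\circ\tau](\tilde TE)\ \geq\ \int_EJ^{-1}\,dM_a[u].
\]
\end{lemma}

\begin{proof}
Suppose first that $u$ is smooth. Then
\[
D^2(u\circ\tau)=D\tau^\top(D^2u\circ\tau)D\tau+\sum_i(D_iu\circ\tau)\,D^2\tau_i .
\]
By \eqref{grad} and the definition of $t$,
\[
ta\,I-D^2(u\circ\tau)\ \geq\ D\tau^\top\,(aI-D^2u\circ\tau)\,D\tau\ \geq\ 0 .
\]
Take determinants, which gives a factor $(J\circ\tau)^{-2}$, and change variables, which gives a factor $J$. For every continuous $\zeta\geq0$ with compact support we get
\[
\int\zeta\circ\tau\,dM_{ta}[u\circ\tau]\geq\int\zeta\,J^{-1}\,dM_a[u].
\]
Mollification preserves $\Sc_a$, so the general case follows from (M1).
\end{proof}

\begin{lemma}\label{subaction}
Let $A\in\Sc_\Lambda$ with $\min_{\eta\in\M(T)}\int A\,d\eta=0$, and let $a=\Lambda t/(1-t)$. There is $\psi\in\Sc_a$ such that
\begin{equation}\label{sub}
\psi\circ T\leq\psi+A .
\end{equation}
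Equality holds on the support of every $\nu\in\M(T)$ with $\int A\,d\nu=0$.
\end{lemma}

\begin{proof}
We follow the fixed point argument of \cite{Bo}. Put
\[
\mathcal Ku(y)=\min_{Tw=y}(u+A)(w)=\min_{k\in\Z^n}(u+A)(\tau(y+k)).
\]
Since $t(a+\Lambda)=a$, Lemma \ref{change} shows that $\mathcal K$ maps $\Sc_a$ into itself. It is continuous in the uniform norm. Schauder's theorem, applied to $u\mapsto\mathcal Ku-\mathcal Ku(0)$ on $\Sc_a^0$, gives $\psi$ and a constant $\lambda$ with $\mathcal K\psi=\psi+\lambda$.

Thus $\psi\circ T+\lambda\leq\psi+A$, and so $\lambda\leq0$. Every point has a preimage at which equality holds. Along a backward orbit made of such preimages, the empirical measures accumulate on some $\eta\in\M(T)$ with $\int A\,d\eta=\lambda$. Hence $\lambda=0$. The last assertion follows by integrating the continuous nonnegative function $\psi+A-\psi\circ T$.
\end{proof}

The pull-back $T^*\eta$ of a finite measure $\eta$ is defined by
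\[
\int u\,d(T^*\eta)=\int\sum_{Tw=y}u(w)\,d\eta(y).
\]
If $T$ is injective on $E$, then $T^*\eta(E)=\eta(TE)$. For $\nu\in\M(T)$ we have $\nu(E)\leq\nu(T^{-1}TE)=\nu(TE)$ on such sets, and therefore
\[
\nu=g\,T^*\nu,\qquad 0\leq g\leq1 .
\]
The number $g(w)$ is the conditional probability of $w$ given $Tw$. Since $T$ is expanding, Rokhlin's formula holds (\cite{VO}, Section 9.7):
\begin{equation}\label{rokhlin}
h(\nu)=-\int\log g\,d\nu<\infty .
\end{equation}

\section{The case of the circle and the quadratic cost}\label{sec:circle}

This section contains the proof of Theorem \ref{gibbs}. We take $n=1$, $T=T_d$, $c=c_0$ and $a=1/(d^2-1)$.

In Ergodic Optimization, \eqref{sub} is typically an equality only on a small set. The key point is that for a dual potential it is an equality everywhere.

\begin{proposition}\label{cob}
Suppose that $\mu$ has full support. Let $A$ be a dual potential, and let $\psi\in\Sc_a$ be given by Lemma \ref{subaction}. Then $A=\psi\circ T-\psi$ on the whole circle.
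\end{proposition}

\begin{proof}
Let $\pi$ be an optimal plan with $y$-marginal $\nu$, and let $K\subset\R$ be the lift of the support of $\nu$. This is a nonempty closed set with $K+1=K$ and $d\cdot K\subset K$. By a gap we mean a component $(p,q)$ of $\R\setminus K$. Consider the convex functions
\[
U(y)=\tfrac12y^2-A(y),\qquad V(y)=\tfrac a2y^2-\psi(y).
\]
Since $ad^2=a+1$, inequality \eqref{sub} reads
\[
V(d\cdot y)\geq V(y)+U(y),\qquad\text{with equality for }y\in K .
\]

The function $U$ is affine on each gap $(p,q)$. Indeed, the support of $\pi$ projects onto the whole circle in the variable $x$. By \eqref{contact}, every real number then belongs to $\partial U(y)$ for some $y\in K$. A number strictly between $U'(p+)$ and $U'(q-)$ could belong to $\partial U(y)$ only for $y\in(p,q)$. So $U'(p+)=U'(q-)$.

Let $\bar V$ be equal to $V$ on $K$ and affine on the closure of each gap. It is convex, being the supremum of $V$ and of the affine functions that define these chords. Since $V(y+1)-V(y)$ is affine, the function $\bar\psi=\frac a2y^2-\bar V$ is periodic. Because $d\cdot K\subset K$, we still have
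\[
\bar V(d\cdot y)=\bar V(y)+U(y)\qquad\text{for }y\in K .
\]
On the closure of a gap the left side is convex, the right side is affine, and they agree at the endpoints. Hence $\bar V(d\cdot y)\leq\bar V(y)+U(y)$ for all $y$. Together with \eqref{sub}, this says that
\[
\psi\circ T-\psi\ \leq\ A\ \leq\ \bar\psi\circ T-\bar\psi .
\]
As $m$ is invariant, $\int A\,dm=0$. So the continuous nonnegative function $A+\psi-\psi\circ T$ has zero Lebesgue integral, and it vanishes.
\end{proof}

We will differentiate this identity twice, in the sense of distributions. For $A\in\Sc_1$ and $\psi\in\Sc_a$, the measures
\begin{equation}\label{xikappa}
\xi=m-A''=M_1[A],\qquad \kappa=m-\psi''/a
\end{equation}
are probabilities, and every pair of probabilities arises in this way. We have $(\psi\circ T)''=d\cdot T^*\psi''$ and $T^*m=d\cdot m$. Hence
\[
(\psi\circ T-\psi)''=m-a\,(d\cdot T^*\kappa-\kappa).
\]
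Therefore $A-(\psi\circ T-\psi)$ is constant if and only if
\begin{equation}\label{main}
d\cdot T^*\kappa=\kappa+(d^2-1)\,\xi .
\end{equation}
Apply $T_\#$ to \eqref{main} and use $T_\#T^*\kappa=d\cdot\kappa$. This gives $d^2\kappa=T_\#\kappa+(d^2-1)T_\#\xi$. By iteration, \eqref{main} implies
\begin{equation}\label{series}
\kappa=(d^2-1)\sum_{k\geq1}d^{-2k}\,T^k_\#\xi .
\end{equation}
The coefficients of this series add up to $1$.

Equation \eqref{main} also gives a sufficient condition for optimality.

\begin{lemma}\label{converse}
Let $\kappa,\xi$ be probabilities satisfying \eqref{main}, and let $A\in\Sc_1$ satisfy $A''=m-\xi$. Suppose that $\nu=s\,\xi$ is an invariant probability, where $s$ is a Borel function. Then $\nu$ is the closest invariant probability to $\mu=(s\circ G_A)\,m$, and the optimal plan is $(\id,G_A)_\#\mu$.
\end{lemma}

\begin{proof}
By \eqref{push}, $(G_A)_\#\mu=s\,\xi=\nu$. So $\pi=(\id,G_A)_\#\mu$ belongs to $\Pi(\mu,T)$. By \eqref{main}, $A$ is a coboundary plus a constant. Take $\varphi$ as in \eqref{contact}. For any $\pi'\in\Pi(\mu,T)$ with $y$-marginal $\eta$,
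\[
\int c_0\,d\pi'\geq\int\varphi\,d\mu+\int A\,d\eta=\int\varphi\,d\mu+\int A\,d\nu=\int c_0\,d\pi . \qedhere
\]
\end{proof}

\begin{lemma}\label{arcs}
Let $\nu\in\M(T)$ satisfy $\nu\geq\delta\,T^*\nu$ for some $\delta>0$. Let $\xi$ be a probability whose density with respect to $\nu$ is bounded away from $0$ and $\infty$. Then the distribution function of $\xi$ is a H\"older homeomorphism with H\"older inverse.
\end{lemma}

\begin{proof}
Let $I$ be a half-open arc of length $d^{-k}$, with $k\geq1$. The set $T^{-1}(TI)$ has measure $\nu(TI)$. It is a disjoint union of $d\geq 2$ translates of $I$, including $I$, and each has measure at least $\delta\,\nu(TI)$. So $\delta\,\nu(TI)\leq\nu(I)\leq(1-\delta)\,\nu(TI)$. By induction $\delta^k\leq\nu(I)\leq(1-\delta)^k$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gibbs}}]
We begin with II). Let $B\in\mathcal B$. The equation $\mathcal L_B^*\kappa_B=\kappa_B$ means that $T^*\kappa_B=e^{-B}\kappa_B$. So the positive measure $\xi_B$ has mass $1$, and the pair $\kappa_B,\xi_B$ satisfies \eqref{main}.

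The measures $\nu_B$, $\kappa_B$, $\xi_B$ and $T^*\nu_B$ have positive H\"older densities with respect to one another. By Lemma \ref{arcs}, $S_B$ and $S_B^{-1}$ are H\"older. If $A''=m-\xi_B$, then $S_B(y)=y-A'(y)$, because $A'$ has mean zero. Hence $G_A=S_B^{-1}$. Write $\nu_B=s\,\xi_B$. Since $(S_B)_\#\xi_B=m$, we get
\[
\mu_B=(s\circ S_B^{-1})\,m .
\]
Thus $\mu_B$ has a positive H\"older density, and II) follows from Lemma \ref{converse}.

\medskip

We turn to I). Suppose that $\mu_B=\mu_{B'}$. The optimal plan is unique, so $S_B^{-1}=S_{B'}^{-1}$ and $\xi_B=\xi_{B'}$. By \eqref{series}, $\kappa_B=\kappa_{B'}$. This measure has full support and $e^{-B}\kappa_B=T^*\kappa_B=e^{-B'}\kappa_B$. So $B=B'$, and the map is injective.

For surjectivity, let $\mu=\rho\,m$ with $\rho$ positive and H\"older. Choose constants with $0<r_-\leq1/\rho\leq r_+$. Let $A$ and $\psi$ be as in Proposition \ref{cob}, and define $\xi,\kappa$ by \eqref{xikappa}. Then \eqref{main} and \eqref{series} hold. The closest invariant probability is $\nu=(G_A)_\#\mu$, while $\xi=(G_A)_\#m$.

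\medskip

\textbf{Claim 1:} The map $S(y)=y-A'(y)$ is a H\"older homeomorphism, and $\xi=r\,\nu$ with the H\"older function $r=1/(\rho\circ S)$. Moreover $T^*\nu\ll\nu$, and $\kappa=f_0\,\nu$ for a Borel function $f_0$ with values in $[r_-,r_+]$.

From $r_-\mu\leq m\leq r_+\mu$ we get $r_-\nu\leq\xi\leq r_+\nu$. Since $\nu$ is invariant, \eqref{series} gives $r_-\nu\leq\kappa\leq r_+\nu$. Then \eqref{main} gives
\[
d\,r_-\,T^*\nu\leq d^2r_+\,\nu .
\]
So Lemma \ref{arcs} applies. As $S'=\xi$, the map $S$ is a H\"older homeomorphism, and $G_A=S^{-1}$. Finally $\xi=(S^{-1})_\#(\rho^{-1}\mu)=r\,\nu$.

\medskip

\textbf{Claim 2:} The function $f_0$ agrees $\nu$-almost everywhere with a positive H\"older function $f$.

By \eqref{main},
\begin{equation}\label{jac}
\nu=\frac{d\cdot(f_0\circ T)}{f_0+(d^2-1)\,r}\;T^*\nu .
\end{equation}
Push this identity forward by $T$ and use the invariance of $\nu$. The sum of the fraction over the preimages of $y$ must be $1$ for $\nu$-almost every $y$. That is, $f_0=\mathcal Rf_0$ $\nu$-almost everywhere, where
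\begin{equation}\label{riccati}
\frac1{\mathcal Ru(y)}=\sum_{Tw=y}\frac{d}{u(w)+(d^2-1)\,r(w)} .
\end{equation}
The value $\mathcal Ru(y)$ is the harmonic mean of the $d$ numbers $d^{-2}u(w)+(1-d^{-2})r(w)$. So $\mathcal R$ preserves the class of functions with values in $[r_-,r_+]$, and we work in this class.

The logarithm of a harmonic mean is a $1$-Lipschitz function of the logarithms of the entries, for the maximum norm. The partial derivatives of $\log(u+(d^2-1)r)$ with respect to $\log u$ and $\log r$ are positive, and are bounded respectively by
\[
\theta=\frac{r_+}{r_++(d^2-1)\,r_-}<1
\]
and by $1$. It follows that
\[
\|\log\mathcal Ru-\log\mathcal Rv\|\leq\theta\,\|\log u-\log v\|
\]
in the uniform norm. The same holds in $L^\infty(\nu)$, since $T^*\nu\ll\nu$.

Let $\alpha$ be a H\"older exponent of $r$, and let $[\,\cdot\,]_\alpha$ be the H\"older seminorm. The preimages of two points $y,y'$ can be paired at distance $\mathrm{dist}(y,y')/d$. So the same derivative bounds give
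\[
[\log\mathcal Ru]_\alpha\leq\theta\,[\log u]_\alpha+[\log r]_\alpha .
\]
Hence the functions $\log\mathcal R^kr$, $k\geq0$, have bounded $\alpha$-seminorms and converge uniformly to a H\"older function $\log f$. They also converge to $\log f_0$ in $L^\infty(\nu)$. This proves the claim.

\medskip

Now define a H\"older function $B$ by
\[
e^{B}=\frac{d\cdot f}{f+(d^2-1)\,r}<d .
\]
Since $\xi=(r/f)\,\kappa$, equation \eqref{main} becomes $T^*\kappa=e^{-B}\kappa$, that is, $\mathcal L_B^*\kappa=\kappa$. Hence $P(B)=0$ and $\kappa=\kappa_B$. So $B\in\mathcal B$, and \eqref{main} gives $\xi=\xi_B$ and $S=S_B$. The invariant probability $\nu$ is equivalent to $\kappa_B$, and therefore to the ergodic probability $\nu_B$. So $\nu=\nu_B$ and $\mu=S_\#\nu=\mu_B$. This proves I).

\medskip

For III) we recall two facts \cite{PP}, \cite{VO}. Every Gibbs measure is the equilibrium state of a H\"older potential with $\mathcal L_B1=1$. Such a potential is negative and has zero pressure, so it lies in $\mathcal B$. Two H\"older potentials of zero pressure have the same equilibrium state if and only if they differ by a coboundary. Now III) follows from I) and II).
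\end{proof}

\begin{remark}
The fixed point equation for \eqref{riccati} is the series and parallel law of an electrical network. Consider the tree of preimages of $y$, and give resistance $d^{-k}r(w)$ to the edge joining $w\in T^{-k}(y)$ to $Tw$. Then $f(y)/(d^2-1)$ plays the role of the effective resistance from the root to infinity. The conditional probability in \eqref{jac} is the fraction of the current that passes through the preimage $w$.
\end{remark}

\begin{remark}\label{rough}
Suppose only that $\rho>0$ almost everywhere. Then $\xi$ is equivalent to $\nu$, and by \eqref{series} so is $\kappa$. Hence \eqref{main} gives $T^*\nu\ll\nu$. The support of $\nu$ therefore contains all its preimages, and is the whole circle. Also $\nu$ has no atoms. Otherwise all preimages of an atom would be atoms, whereas the atoms of an invariant probability are periodic points.
\end{remark}

\section{Generic properties: a singular closest probability}\label{sec:generic}

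We keep the setting of section \ref{sec:circle}.

\begin{theorem}
Let $1\leq k\leq\infty$. Among the positive $C^k$ probability densities, those whose closest invariant probability is singular with respect to $m$ form an open and dense set in the $C^k$ topology.
\end{theorem}

\begin{proof}
By Theorem \ref{gibbs} the closest invariant probability is ergodic. So it is either $m$ or singular. Let $Z$ be the set of densities for which it is $m$. This set is closed, because it is defined by the equation $W_2(\rho\,m,m)=\min_{\eta\in\M(T)}W_2(\rho\,m,\eta)$.

Let $\rho\in Z$, let $A$ be a dual potential, and let $S(y)=y-A'(y)$. By Claim 1 above, $S'=1/(\rho\circ S)$. So $S$ is a $C^{k+1}$ diffeomorphism. For small $\varepsilon\neq0$ put
\[
A_\varepsilon(y)=A(y)+\varepsilon\cos2\pi y,\qquad S_\varepsilon(y)=y-A_\varepsilon'(y),\qquad \rho_\varepsilon=(S_\varepsilon^{-1})'.
\]
Then $A_\varepsilon\in\Sc_1$, and $\rho_\varepsilon\to\rho$ in $C^k$ as $\varepsilon\to0$. By \eqref{contact}, the map $S_\varepsilon^{-1}$ is an optimal transport from $\rho_\varepsilon m$ to $m$.

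Suppose that $\rho_\varepsilon\in Z$, and let $\hat A$ be a dual potential for $\rho_\varepsilon m$. By uniqueness of the optimal plan, $G_{\hat A}=S_\varepsilon^{-1}$. By \eqref{push}, $\hat A-A_\varepsilon$ is constant. Proposition \ref{cob} shows that $A$ and $\hat A$ are coboundaries. Hence $\cos2\pi y$ is a coboundary plus a constant. This is false, since its integrals for $m$ and $\delta_0$ differ. So $Z$ has empty interior.
\end{proof}

\section{Monge--Amp\`ere measures and entropy}\label{sec:entropy}

We now prove Theorem \ref{general}. We will use Brenier's theorem on the torus \cite{CE}, \cite{Mc2}. By \eqref{push} and scaling, it can be stated as follows.

\begin{theorem}[\textbf{Brenier's theorem on the torus}]\label{brenier}
Every positive Borel measure of mass $a^n$ on $\T^n$ equals $M_a[u]$ for exactly one $u\in\Sc_a^0$.
\end{theorem}

Put $\beta(s,s')=(s^{1/n}+s'^{1/n})^n$. On $[0,\infty)^2$ this function is increasing in each variable, concave and homogeneous of degree one. It satisfies
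\[
s+s'\leq\beta(s,s')\leq2^{n-1}(s+s').
\]
The next lemma is a real form of Dinew's inequality \cite{Di}, for which we give a direct proof. The reference measure $\nu$ may be singular.

\begin{lemma}\label{bm}
Let $u\in\Sc_a$ and $v\in\Sc_{\Lambda}$. Let $\nu$ be a probability and $f,r\geq0$ Borel functions such that $M_a[u]\geq f\,\nu$ and $M_\Lambda[v]\geq r\,\nu$. Then
\[
M_{a+\Lambda}[u+v]\geq\beta(f,r)\,\nu .
\]
\end{lemma}

\begin{proof}
We may assume that $u(0)=v(0)=0$. Divide $\T^n$ into half-open cubes $Q$ of side $1/j$, with centers $y_Q$. Theorem \ref{brenier} gives $u_j\in\Sc_a^0$ and $v_j\in\Sc^0_\Lambda$ with
\[
M_a[u_j]=\sum_QM_a[u](Q)\,\delta_{y_Q},\qquad M_\Lambda[v_j]=\sum_QM_\Lambda[v](Q)\,\delta_{y_Q}.
\]
By compactness, (M1) and uniqueness, $u_j\to u$ and $v_j\to v$ uniformly.

The set $\partial_{a+\Lambda}(u_j+v_j)(y_Q)$ contains the sum of the nonempty compact convex sets $\partial_au_j(y_Q)$ and $\partial_\Lambda v_j(y_Q)$. By the Brunn--Minkowski inequality and then Jensen's inequality,
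\[
M_{a+\Lambda}[u_j+v_j](\{y_Q\})\geq\beta\Big(\int_Qf\,d\nu,\int_Qr\,d\nu\Big)\geq\int_Q\beta(f,r)\,d\nu .
\]
The measures $\sum_Q\big(\int_Q\beta(f,r)\,d\nu\big)\delta_{y_Q}$ converge weakly to $\beta(f,r)\,\nu$. Let $j\to\infty$ and use (M1).
\end{proof}

The twist hypothesis is used only in the following lemma.

\begin{lemma}\label{twist}
Let $c$ be $(\Lambda,\gamma)$-twisted, and let $\varphi,A,\Gamma$ be as in Lemma \ref{dual}. For a compact set $E\subset\T^n$, let $X_E=\{x:(x,y)\in\Gamma\text{ for some }y\in E\}$. Then
\[
M_\Lambda[A](E)\geq\gamma^n\,m(X_E).
\]
\end{lemma}

\begin{proof}
We may assume that $E\neq\emptyset$. Then $X_E$ is compact and nonempty, and $\varphi(x)=\min_{y\in E}[c(x,y)-A(y)]$ on $X_E$. Choose finite $1/j$-dense subsets $E_j\subset E$, and put
\[
\varphi_j(x)=\min_{y\in E_j}[c(x,y)-A(y)],\qquad A_j(y)=\min_{x\in X_E}[c(x,y)-\varphi_j(x)].
\]
Then $\varphi_j\to\varphi$ uniformly on $X_E$. So the functions $A_j\in\Sc_\Lambda$ converge uniformly to $A_\infty=\min_{x\in X_E}[c(x,\cdot)-\varphi(x)]$.

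For $y\in E_j$ let $C_y=\{x\in X_E:\varphi_j(x)=c(x,y)-A(y)\}$. These compact sets cover $X_E$. We have $c(x,y)-\varphi_j(x)\geq A(y)$ for all $x$, with equality on $C_y$. So for $x\in C_y$, the function $c(x,\cdot)-\varphi_j(x)$ lies above $A_j$ and touches it at $y$. By (M2) and the twist hypothesis, $M_\Lambda[A_j](\{y\})\geq\gamma^nm(C_y)$. Summing over $y\in E_j$ gives $M_\Lambda[A_j](E)\geq\gamma^nm(X_E)$.

Since $E$ is compact, (M1) gives the same inequality for $A_\infty$. Finally $A\leq A_\infty$. Equality holds on $E$, because for $y\in E$ the minimum defining $A(y)$ is attained in $X_E$. The lemma now follows from (M2).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
Let $\pi$ be an optimal plan with $y$-marginal $\nu=g\,T^*\nu$. Take $A\in\Sc_\Lambda$ from Lemma \ref{dual} and $\psi\in\Sc_a$ from Lemma \ref{subaction}.

\medskip

\textbf{Claim 1:} There is a Borel function $r\geq0$ with $M_\Lambda[A]\geq r\,\nu$ and
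\begin{equation}\label{rmass}
\int r\,d\nu=\gamma^n\,m\{\rho>0\}.
\end{equation}
If $H(\mu)<\infty$, then also $\log r\in L^1(\nu)$ and
\begin{equation}\label{rlog}
\int\log r\,d\nu\geq n\log\gamma-H(\mu).
\end{equation}

The measure $\pi'=\rho(x)^{-1}\pi$ is carried by $\Gamma$, and its $x$-marginal is the restriction of $m$ to $\{\rho>0\}$. Its $y$-marginal is $r_0\,\nu$, where $r_0(y)$ is the conditional expectation of $1/\rho(x)$ given $y$ under $\pi$. Let $r=\gamma^nr_0$. For compact $E$, Lemma \ref{twist} gives
\[
\int_Er\,d\nu=\gamma^n\,\pi'(X_E\times E)\leq\gamma^n\,m(X_E)\leq M_\Lambda[A](E).
\]
By inner regularity, $r\,\nu\leq M_\Lambda[A]$. The total mass of $\pi'$ gives \eqref{rmass}.

If $H(\mu)<\infty$, then $\log\rho(x)\in L^1(\pi)$. By Jensen's inequality, $\log r_0$ is at least the conditional expectation of $-\log\rho(x)$. Also $\log r_0\leq r_0$. This gives the integrability and \eqref{rlog}.

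\medskip

Let $f\,\nu$ be the part of $M_a[\psi]$ that is absolutely continuous with respect to $\nu$. By (M3),
\begin{equation}\label{fmass}
\int f\,d\nu\leq a^n .
\end{equation}

\textbf{Claim 2:} At $\nu$-almost every point,
\begin{equation}\label{pointwise}
J\cdot(f\circ T)\ \geq\ g\,\beta(f,r).
\end{equation}

Let $K\subset\R^n$ be the lift of the support of $\nu$. By Lemma \ref{subaction}, $\psi\leq(\psi+A)\circ\tau$ on $\R^n$, with equality on $\tilde TK$. Both sides are $a$-semiconcave, since $t(a+\Lambda)=a$. For a Borel set $E\subset K$ we apply in turn (M2), Lemma \ref{change} and Lemma \ref{bm}, viewing $\nu$ as a periodic measure:
\begin{align*}
M_a[\psi](\tilde TE)&\geq M_a[(\psi+A)\circ\tau](\tilde TE)\\
&\geq\int_EJ^{-1}\,dM_{a+\Lambda}[\psi+A]\ \geq\ \int_EJ^{-1}\beta(f,r)\,d\nu .
\end{align*}
Using sets $E$ of small diameter, we get the following inequality of measures on $\T^n$:
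\[
T^*M_a[\psi]\ \geq\ J^{-1}\beta(f,r)\,\nu=J^{-1}\beta(f,r)\,g\,T^*\nu .
\]
The singular part of $M_a[\psi]$ is carried by a Borel set $N$ with $\nu(N)=0$. Outside $T^{-1}N$, the left side equals $(f\circ T)\,T^*\nu$. So \eqref{pointwise} holds $T^*\nu$-almost everywhere outside $T^{-1}N$. Since $\nu\leq T^*\nu$ and $\nu(T^{-1}N)=0$, the claim follows.

\medskip

We prove I). If $H(\mu)=\infty$ it is trivial, because $J>1$. Assume $H(\mu)<\infty$. By \eqref{pointwise},
\[
\log (f\circ T)\geq\log g+\log r-\log J,
\]
and the right side is integrable. Since $\log f\leq f$ and $\nu$ is invariant, $\log f\in L^1(\nu)$. Put $s=\frac1n\log(r/f)$. Dividing \eqref{pointwise} by $gf$ and taking logarithms, we get
\[
\log J-\log g+\log (f\circ T)-\log f\ \geq\ n\log(1+e^{s}).
\]
Integrate, using \eqref{rokhlin}, the invariance of $\nu$ and the convexity of $s\mapsto\log(1+e^s)$:
\[
h(\nu)+\int\log J\,d\nu\ \geq\ n\log\Big(1+\exp\int s\,d\nu\Big).
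\]
By \eqref{fmass} and Jensen's inequality, $\int\log f\,d\nu\leq n\log a$. With \eqref{rlog}, this gives $\int s\,d\nu\geq\log(\gamma/a)-H(\mu)/n$, and I) follows.

\medskip

For II), suppose that $h(\nu)=0$. By \eqref{rokhlin}, $g=1$ $\nu$-almost everywhere. Then \eqref{pointwise} gives $(\max J)\,f\circ T\geq f+r$. Integrating and using \eqref{rmass} and \eqref{fmass}, we obtain
\[
\gamma^n\,m\{\rho>0\}\leq(\max J-1)\int f\,d\nu\leq(\max J-1)\,a^n .
\]
This contradicts the hypothesis of II).
\end{proof}

\section{The cases of equality and other costs}\label{sec:sharp}

It remains to prove III) of Theorem \ref{entropy}. The examples come from a general construction.

\begin{proposition}\label{every}
Let $T=T_d$ act on the circle. Every $\nu\in\M(T)$ is the closest invariant probability to some probability with density at most $d+1$.
\end{proposition}

\begin{proof}
Write $\nu=g\,T^*\nu$, and put
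\[
\kappa=\nu,\qquad \xi=\frac{d-g}{d^2-1}\,T^*\nu,\qquad s=\frac{(d^2-1)\,g}{d-g}\leq d+1 .
\]
Then $\xi$ is a probability, \eqref{main} holds, and $\nu=s\,\xi$. By Lemma \ref{converse}, $\nu$ is the closest invariant probability to $\mu=(s\circ G_A)\,m$, where $A''=m-\xi$.
\end{proof}

\begin{proof}[\textbf{Proof of III) in Theorem \ref{entropy}}]
First let $n=1$. Let $\nu$ be the law of a number whose digits in base $d$ are independent and uniform in $\{0,\dots,k-1\}$. Then $g=\frac1k\mathbf 1_{[0,k/d)}$ and $h(\nu)=\log k$. The density constructed in Proposition \ref{every} takes only the values $0$ and $(d^2-1)/(dk-1)$. Hence
\[
m\{\rho>0\}=e^{-H(\mu)}=\frac{dk-1}{d^2-1},
\]
and both sides of \eqref{epi} are equal to $dk$.

For $k=1$ we have $\nu=\delta_0$ and $m\{\rho>0\}=1/(d+1)$, so the threshold in II) is optimal. In this case $\xi$ is symmetric and $A$ is even. So $\mu$ is uniform on the interval $\partial_1A(0)$, which is centered at $0$ and has length $1/(d+1)$. This justifies Example \ref{interval}.

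For general $n$, take the $n$-fold products of these $\mu$ and $\nu$. If $\eta$ is invariant on $\T^n$, its coordinate marginals $\eta_i$ are invariant on $\T$. Therefore
\[
W_2^2(\mu^{\otimes n},\eta)\geq\sum_{i=1}^nW_2^2(\mu,\eta_i)\geq n\,W_2^2(\mu,\nu)\geq W_2^2(\mu^{\otimes n},\nu^{\otimes n}).
\]
So $\nu^{\otimes n}$ is the closest invariant probability to $\mu^{\otimes n}$. Both $h$ and $H$ are multiplied by $n$, and \eqref{epi} remains an equality.
\end{proof}

Finally, we show that Theorem \ref{gibbs}, unlike the positivity of the entropy, does not extend to all costs near $c_0$. The next statement applies to $b(y)=\varepsilon\cos2\pi y$ whenever $0<4\pi^2\varepsilon<d$.

\begin{proposition}
Let $T=T_d$ act on the circle, let $\mu=m$, and let $c(x,y)=c_0(x,y)+b(y)$. Suppose that $b$ is $C^2$, that $\max b''<d$, and that $b$ is not a coboundary plus a constant. Then the optimal plan is unique, and its invariant marginal $\nu$ has positive entropy and nowhere dense support.
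\end{proposition}

\begin{proof}
The cost is $(\Lambda,1)$-twisted with $\Lambda=1+\max b''<d+1$. By Theorem \ref{general},
\[
d\,e^{h(\nu)}\geq1+(d^2-1)/\Lambda>d,
\]
so $h(\nu)>0$.

A dual potential has the form $A=A_1+b$, where $A_1=\min_x[c_0(x,\cdot)-\varphi(x)]\in\Sc_1$. The set $\Gamma$ is the one described in \eqref{contact} for $A_1$. So the only optimal plan is $(\id,G_{A_1})_\#m$, and $\nu=m-A_1''$ by \eqref{push}.

Suppose that the support of $\nu$ contains an arc. Being forward invariant, it is then the whole circle. By Lemma \ref{subaction}, $A=\psi\circ T-\psi$ with $\psi$ semiconcave. Differentiating twice gives an identity of finite signed measures:
\[
(1+b'')\,m-\nu=d\cdot T^*\psi''-\psi'' .
\]
Both $T^*$ and $T_\#$ preserve absolute continuity and singularity with respect to $m$. In particular, the absolutely continuous part of $\nu$ is invariant, and hence is a multiple of $m$.

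Let $v$ be the density of the absolutely continuous part of $\psi''$, minus its mean. Comparing absolutely continuous parts, we see that $b''$ and $d^2\,v\circ T-v$ differ by a constant. Both have mean zero, so they are equal. If $u$ is periodic with $u''=v$, then $b-(u\circ T-u)$ is constant. This contradicts the hypothesis on $b$.
\end{proof}

\end{document}
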